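# Certifying Sparse Congestion over Strongly Connected Digraphs with the Fewest Probing Cars

Claude

*Autonomous unpublished manuscript*

**Abstract**—A probing car reports the total time of its route, and congestion can only add to the normal delay of a road. We ask how many routes are needed so that, whenever at most $k$ roads are congested, the reports have no other nonnegative explanation, sparse or not. Routes are designed in advance, may repeat roads, and are timed exactly, with every traversal counted. For every strongly connected digraph with $n\ge 2k+1$ arcs, we determine this number to within one. It lies between $\max\{2k+1,a\}$ and $\max\{2k+2,a\}$, where $a$ is the least number of vertex identifications that make the digraph $(k+1)$-arc-connected. Round trips alone can succeed if and only if $a=0$. The optimum is then exactly $2k+1$, the same as for unconstrained linear measurements. The proof characterizes arc-connectivity by circulations on the moment curve, and gives no bound on the length of the optimal routes. We also give two polynomial-time constructions. A deterministic one uses $2a+O(k)$ routes of length $n^{O(k)}$, and a randomized one uses $2a+O(k\log(en/k))$ routes of polynomial length.

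## I. INTRODUCTION

A road network has too many links for each to be watched separately. *Network tomography* infers their delays from a few end-to-end measurements, such as the travel times of probing cars. When few roads are congested this is a compressive sensing problem, in which every row of the measurement matrix must come from a walk [2]–[4].

Qi, Wang, Wang and Xu [1] posed this problem on strongly connected digraphs. They subtract the non-congested delay of each road and try to recover the remainder. They also point out that the remainder often fails to be sparse. An operator who obtains a sparse solution therefore needs to know whether to believe it.

Their model has a feature that can settle this: the remainder is nonnegative. For suitable measurements, a nonnegative $k$-sparse vector is the *only* nonnegative vector consistent with the data. The data then prove that the congestion is sparse. Without path constraints, $2k+1$ measurements are necessary and sufficient for this [5], [6]. How many cars does such a certificate require in a given one-way network?

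We answer this for designed routes and exact travel times, counting a road each time it is driven. Let $G$ be strongly connected with $n\ge2k+1$ arcs. Let $a$ be the least number of vertex identifications that make $G$ $(k+1)$-arc-connected.

- If $a=0$, the optimum is exactly $2k+1$, and round trips attain it. If $a>0$, no number of round trips suffices.
- In general the optimum lies between $\max\{2k+1,a\}$ and $\max\{2k+2,a\}$. In particular, it equals $a$ whenever $a\ge2k+2$.
- A constant multiple of the optimum is attainable in deterministic polynomial time, with routes of length $n^{O(k)}$. With randomization, $2a+O(k\log(en/k))$ routes of polynomial length suffice.

The random-walk bounds of [2], [3] involve $\log n$ and the mixing time, and require degrees that grow with both $k$ and the mixing time. The sharp bounds of [4] concern lines and rings. These papers use binary matrices, as does [1]. We know of no earlier result that determines the number of walks on all strongly connected digraphs.

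The main step is a characterization of connectivity. A strongly connected digraph is $(k+1)$-arc-connected exactly when its arcs can be given positive weights and distinct positions on a line so that the moments of order $0,\dots,2k$ are conserved at every vertex.

Section II formulates the problem. Section III determines the number of walks, and Section IV gives the efficient constructions. Section V works out examples, Section VI discusses related work, and Section VII concludes. Three propositions are proved in the Appendix.

## II. PROBLEM FORMULATION

Let $G=(V,E)$ be a strongly connected digraph with $N$ vertices and $n$ arcs. Loops and parallel arcs are allowed, and $k\ge1$ is an integer. For $U\subseteq V$, let $\delta^+(U)$ and $\delta^-(U)$ be the sets of arcs leaving and entering $U$. A digraph is *$\lambda$-arc-connected* if $|\delta^+(U)|\ge\lambda$ for every nonempty proper vertex set $U$. A one-vertex digraph has this property for every $\lambda$.

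The *count vector* of a walk records how often it traverses each arc. Given $m$ walks, let $M$ be the $m\times n$ matrix of their count vectors. After the known non-congested delays are subtracted, the cars report
$$\mathbf y=M\mathbf x,\qquad \mathbf x\ge0,$$
where $x_e$ is the excess delay of arc $e$. For walks without repeated arcs, $M$ is the binary matrix of [1]. For other walks, the counts are what a travel time measures.

**Definition 1.** A real matrix $M$ is *$k$-certifying* if every $\mathbf x\ge0$ with at most $k$ nonzero entries is the only nonnegative solution $\mathbf x'$ of $M\mathbf x'=M\mathbf x$. Let $m_k(G)$ be the least number of walks whose matrix is $k$-certifying.

For a partition $\mathcal P$ of $V$, the digraph $G/\mathcal P$ is obtained by contracting each class to one vertex. All arcs are kept, some as loops.

**Definition 2.** Put
$$a_k(G)=\min\{N-|\mathcal P| : G/\mathcal P\text{ is }(k+1)\text{-arc-connected}\}.$$

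For $f\in\mathbb R^E$, let $\partial f(v)$ be the inflow minus the outflow at $v$. We call $f$ a *circulation* if $\partial f=0$, and its entries may have either sign. Summing one directed cycle through each arc gives a positive integer circulation whose entries total at most $n^2$.

We use Euler's theorem in the following form. A positive integer vector $f$ with $\partial f=\mathbf 1_v-\mathbf 1_u$ is the count vector of a walk from $u$ to $v$. The case $u=v$ gives a closed walk, or round trip.

## III. HOW TO CONSTRUCT AN OPTIMAL MEASUREMENT MATRIX

### A. Null Space Condition for Certification

The two lemmas below are standard [5]–[7]. We include their short proofs.

**Lemma 1.** *A matrix $M$ is $k$-certifying if and only if every nonzero vector in its kernel has at least $k+1$ negative entries. Consequently:*

1. *the property survives small perturbations of $M$;*
2. *if the row space of $M$ contains the rows of a $k$-certifying matrix, then $M$ is $k$-certifying;*
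3. *if $n\ge2k+1$, a $k$-certifying matrix has at least $2k+1$ rows.*

*Proof.* Suppose a kernel vector $\mathbf z\ne0$ has at most $k$ negative entries. Its negative and positive parts are distinct nonnegative vectors with the same image, and the first is $k$-sparse. Conversely, if $\mathbf x,\mathbf x'$ violate Definition 1, then $\mathbf x'-\mathbf x$ is such a kernel vector.

The unit vectors with at most $k$ negative entries form a compact set, which gives (1). Statement (2) follows by inclusion of kernels. Applying the criterion to $\pm\mathbf z$ shows that nonzero kernel vectors have at least $2k+2$ nonzero entries. Any $2k+1$ columns are therefore independent, which gives (3). □

**Lemma 2.** *Let all $w_e$ be positive, and let the $t_e$ be positive and distinct. For any $2k+1$ distinct nonnegative integers $j$, the rows $(w_et_e^{\,j})_e$ form a $k$-certifying matrix.*

*Proof.* Let $\mathbf z\neq0$ have at most $k$ negative entries. Listed in order of $t_e$, its nonzero entries change sign $\sigma\le2k$ times. At each sign change, choose a point strictly between the two positions.

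Some nonzero polynomial $p$, using $\sigma+1$ of the given exponents, vanishes at these $\sigma$ points. By Descartes' rule of signs they are simple roots, and $p$ has no other positive root. Thus the numbers $p(t_e)z_e$ are nonzero and of one sign on the support of $\mathbf z$. Hence $\sum_e w_ep(t_e)z_e\ne0$, and $\mathbf z$ is not in the kernel. □

### B. How Many Walks Are Needed?

Our main result is the following.

**Theorem 1.** *Let $G$ be strongly connected with $n\ge2k+1$ arcs, and let $a=a_k(G)$. Then*
$$\max\{2k+1,\,a\}\ \le\ m_k(G)\ \le\ \max\{2k+2,\,a\}.$$
*If $a=0$, then $m_k(G)=2k+1$, and closed walks attain this value. If $a>0$, no family of closed walks is $k$-certifying.*

Lemma 2 suggests what to look for. Closed walks produce circulations, so we want the rows in that lemma to be circulations. The connectivity needed for this turns out to be exactly the connectivity that certification needs anyway.

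**Theorem 2.** *A strongly connected digraph is $(k+1)$-arc-connected if and only if there are weights $w_e>0$ and distinct positions $t_e>0$ such that $(w_et_e^{\,j})_e$ is a circulation for each $j=0,1,\dots,2k$.*

The proof uses Mader's construction [8]; see also [9]. To *pinch* a set of arcs is to subdivide each of them and identify the subdividing vertices.

**Mader's theorem.** *A digraph is $\lambda$-arc-connected if and only if it can be built from a single vertex by repeatedly adding an arc (possibly a loop) or pinching $\lambda$ distinct arcs.*

Put $\gamma(t)=(1,t,\dots,t^{2k})$. For a digraph $D$ with a fixed vertex $r$, define
$$\Phi_D(w,t)=\Big(\sum_{e\text{ into }v}w_e\gamma(t_e)-\sum_{e\text{ out of }v}w_e\gamma(t_e)\Big)_{v\ne r}.$$
The expressions for all vertices, including $r$, sum to zero. So $\Phi_D(w,t)=0$ is precisely the circulation condition of Theorem 2. To deform solutions of this equation, we carry one further property through the induction.

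**Definition 3.** The positions $t$ are *rigid* for $D$ if the following holds. Let $p_v$, for $v\in V(D)$, be polynomials of degree at most $2k$. If $p_v-p_u$ and its derivative vanish at $t_e$ for every arc $e=uv$, then all the $p_v$ are equal.

**Proposition 1.** *Rigidity survives small changes of $t$. If $t$ is rigid and $w>0$, the derivative of $\Phi_D$ at $(w,t)$ is surjective.*

**Proposition 2.** *For distinct $\tau_1,\dots,\tau_{k+1}$ there are real numbers $\alpha_i,\beta_i$, with every $\beta_i\ne0$, such that*
$$\sum_{i=1}^{k+1}\big(\alpha_i\gamma(\tau_i)+\beta_i\gamma'(\tau_i)\big)=0.$$

These are proved in Sections VIII-A and VIII-B.

*Proof of Theorem 2.* Suppose first that $w,t$ exist, and that a nonempty proper set $U$ has $|\delta^+(U)|\le k$. Put $p(t)=\prod_{e\in\delta^+(U)}(t-t_e)^2$. The circulation $(w_ep(t_e))_e$ vanishes on $\delta^+(U)$ and is positive elsewhere. Thus $\delta^-(U)$ is empty, contrary to strong connectivity.

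For the converse, call $(w,t)$ *good* for $D$ if $w>0$, the positions are positive, distinct and rigid, and $\Phi_D(w,t)=0$. We show that every digraph in Mader's construction with $\lambda=k+1$ has a good pair. Take $r$ to be the initial vertex, for which the empty pair is good. Now let $(w,t)$ be good for $D$, and let $D'$ be the next digraph.

*Adding an arc.* Give the new arc an unused positive position and a weight $\eta>0$. We must solve $\Phi_D(\tilde w,\tilde t)=-\eta b$, where $b$ is the contribution of the new arc at unit weight. By Proposition 1 and the implicit function theorem, for small $\eta$ there is a solution that tends to $(w,t)$ as $\eta\to0$. Positivity, distinctness and rigidity persist for small $\eta$. Adding an arc preserves rigidity, so the resulting pair is good for $D'$.

*Pinching.* For $i=1,\dots,k+1$, let the arc $e_i=u_iv_i$ be replaced by $e_i'=u_is$ and $e_i''=sv_i$, where $s$ is the new vertex. Write $\tau_i=t_{e_i}$. Let $\iota$ be the linear map that copies the weight and position of $e_i$ to both $e_i'$ and $e_i''$, and keeps all other coordinates. Listing the component at $s$ last, we have
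$$\Phi_{D'}\circ\iota=(\Phi_D,0).\tag{1}$$
In particular $\iota(w,t)$ is a zero of $\Phi_{D'}$.

Its positions are rigid for $D'$. Indeed, let $(p_v)$ satisfy the hypothesis of Definition 3 on $D'$. Adding the conditions for $e_i'$ and $e_i''$ gives the condition for $e_i$. Rigidity for $D$ then shows that all old vertices carry the same polynomial $p$. Now $p_s-p$ has double zeros at the $k+1$ distinct points $\tau_i$ and has degree at most $2k$. Hence $p_s=p$.

By Proposition 1, the zero set of $\Phi_{D'}$ is a smooth manifold near $\iota(w,t)$, and its tangent space there is $\ker d\Phi_{D'}$. It remains to move within this manifold so that the $k+1$ coinciding pairs of positions separate.

Take $\alpha_i,\beta_i$ from Proposition 2. Let $\xi$ be the vector with weight coordinate $\alpha_i$ and position coordinate $\beta_i/w_{e_i}$ on each $e_i'$, and with all other coordinates zero. The component of $d\Phi_{D'}\xi$ at $s$ is the sum in Proposition 2. So $d\Phi_{D'}\xi=(b,0)$ for some $b$. Since $d\Phi_D$ is surjective, we can choose $\zeta$ with $d\Phi_D\zeta=-b$. By (1),
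$$\xi+\iota\zeta\in\ker d\Phi_{D'}.$$

Follow a curve in the manifold with this initial velocity. The vector $\iota\zeta$ moves $e_i'$ and $e_i''$ equally. Therefore $t_{e_i'}-t_{e_i''}$ starts at zero with derivative $\beta_i/w_{e_i}\ne0$. After a short time all these pairs have separated. All other pairs remain distinct, and positivity and rigidity persist. This gives a good pair for $D'$. □

When $a>0$ we apply Theorem 2 to a contraction of $G$, and its rows must then be turned into walks. Clearing denominators is no longer enough, because a walk has a net flow of at most one at each vertex. The next proposition, proved in Section VIII-C, overcomes this by Diophantine approximation.

**Proposition 3.** *Let $A$ be a $k$-certifying matrix with $d$ rows, all of them circulations of $G/\mathcal P$. Then $G$ has a $k$-certifying family of $\max\{d+1,\,N-|\mathcal P|\}$ walks.*

*Proof of Theorem 1.* Consider a $k$-certifying family of $m$ walks. Lemma 1 gives $m\ge2k+1$. Join the two endpoints of each walk by an undirected edge, and let $\mathcal P$ be the partition of $V$ into the components of this graph. Then $N-|\mathcal P|\le m$.

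Let $U$ be a nonempty proper union of classes. Each walk starts and ends on the same side of $U$, so it leaves $U$ as often as it enters. Hence
$$M\mathbf 1_{\delta^+(U)}=M\mathbf 1_{\delta^-(U)}.$$
The two indicator vectors are distinct, so certification forces $|\delta^+(U)|\ge k+1$. Thus $G/\mathcal P$ is $(k+1)$-arc-connected, and $m\ge a$. If all the walks are closed, $\mathcal P$ consists of singletons, and so $a=0$.

For the upper bound, choose $\mathcal P$ attaining $a$. Theorem 2 and Lemma 2 give a $k$-certifying matrix $A$ whose $2k+1$ rows are circulations of $G/\mathcal P$. Proposition 3 then gives $\max\{2k+2,a\}$ walks.

If $a=0$, the rows of $A$ are circulations of $G$, and the first row $w$ is positive. Rational circulations are dense among all circulations. By Lemma 1 we may therefore make $A$ rational, keeping it $k$-certifying and keeping its first row positive. Clear denominators, and add a large integer multiple of the first row to every other row. The row space is unchanged by these two operations. Every row is now a positive integer circulation, and hence a closed walk. □

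## IV. EFFICIENT TRANSPORTATION STATE MONITORING

Theorem 1 rests on repeated perturbation and does not control the length of the routes. In this section we accept more cars in exchange for explicit routes. The *length* of a walk is its total number of arc traversals.

**Theorem 3.** *Let $G$ be strongly connected with $n\ge2k+1$ arcs, and let $a=a_k(G)$.*

1. *A deterministic polynomial-time algorithm finds a $k$-certifying family of at most $2a+O(k)$ walks of length $n^{O(k)}$, given by their count vectors in binary.*
2. *A randomized polynomial-time algorithm finds at most $2a+O(k\log(en/k))$ walks of length $O(n^6)$ that are $k$-certifying with probability at least $3/4$.*

*The implied constants are absolute. If $a=0$, all the walks are closed.*

### A. Known Tools

**(F1)** A $\lambda$-arc-connected digraph has $\lambda$ arc-disjoint spanning out-trees rooted at any given vertex. It also has $\lambda$ arc-disjoint spanning in-trees with that root. Both families can be found in polynomial time [10], [11]. An out-tree and an in-tree may share arcs.

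**(F2)** A smallest nonempty $T\subseteq V$ whose contraction makes $G$ $(k+1)$-arc-connected can be found in polynomial time [12].

**(F3)** For every $\lambda$ one can construct, in polynomial time, an undirected graph $X$ on $\{1,\dots,\lambda\}$ with the following properties. Its degree is bounded by an absolute constant, and every set $J$ with $|J|\le\lambda/4$ has at least $|J|$ neighbors outside $J$. For large $\lambda$, apply Tanner's bound [14] to a 16-regular graph from [13] whose nontrivial eigenvalues have modulus at most 8. For bounded $\lambda$, take the complete graph.

**(F4)** There are absolute constants $C_0,c_0>0$ with the following property [15, Chs. 6 and 9]. Take a matrix of independent uniform signs with $n$ columns and $m_0\ge C_0k\log(en/k)$ rows. With probability at least $1-2e^{-c_0m_0}$, every nonzero kernel vector satisfies $\|\mathbf z_S\|_1<\|\mathbf z_{E\setminus S}\|_1$ for all $|S|\le k$.

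### B. Constructing the Routes

A spanning tree can complete any measurement to a circulation, but its own unknown delays then enter the result. Among $k+1$ disjoint trees, one avoids all $k$ congested arcs. Repeating every measurement with every tree would cost order $k^2$ cars or more. The next lemma avoids this by letting the trees check one another along an expander.

**Lemma 3.** *Let $D$ be $\lambda$-arc-connected with $n\ge1$ arcs, where $\lambda=k+1$. Let $\Gamma_1,\dots,\Gamma_\lambda$ be integer matrices with $n$ columns such that:*

$(*)$ *whenever $|J|>\lambda/4$, the rows of the matrices $\Gamma_l$, $l\in J$, together form a $k$-certifying matrix.*

*Then one can construct, in polynomial time, a $k$-certifying matrix whose rows are integer circulations of $D$. It has $O(k)$ more rows than the $\Gamma_l$ have in total. Its entries have modulus at most $\max\{2n^3,\max_g\|g\|_1\}$, where $g$ ranges over the rows of the $\Gamma_l$.*

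*Proof.* Take out-trees $O_1,\dots,O_\lambda$ and in-trees $I_1,\dots,I_\lambda$ with a common root from (F1), and take $X$ from (F3). Let $f_l^+$ be the sum of the paths in $O_l$ from the root to all vertices. Let $f_j^-$ be the sum of the paths in $I_j$ from all vertices to the root. Then $f_l^++f_j^-$ is a nonnegative circulation with support $O_l\cup I_j$.

For an integer vector $g$, let $R_lg$ be the unique circulation that agrees with $g$ outside $O_l$. Each entry of $R_lg$ on $O_l$ is a signed sum of entries of $g$ across a cut. So $R_lg$ is integral, with entries of modulus at most $\|g\|_1$. Moreover,
$$\langle R_lg,\mathbf z\rangle=\langle g,\mathbf z\rangle\quad\text{whenever }\mathbf z\text{ vanishes on }O_l.\tag{2}$$

Number the arcs of each $O_j$ by $1,2,\dots$. For $i=0,1,2$, let $g_{j,i}$ be the $i$th power of this number on $O_j$, and zero elsewhere. The matrix has three groups of rows:

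- **Group 1:** $f_l^++f_1^-$ and $f_1^++f_l^-$, for all $l$. These span every $f_l^++f_j^-$.
- **Group 2:** $R_lg_{j,i}$, for all ordered pairs $(l,j)$ adjacent in $X$ and all $i=0,1,2$.
- **Group 3:** $R_lg$, for all $l$ and all rows $g$ of $\Gamma_l$.

The bounds on the number of rows and on the entries are immediate. Let $\mathbf z$ be a kernel vector whose set $S$ of negative coordinates has size at most $k$. We show that $\mathbf z=0$. Put
$$s_l=|S\cap O_l|,\qquad J=\{l:\mathbf z\text{ vanishes on }O_l\}.$$

Some $I_j$ avoids $S$. If $s_l=0$, then $\mathbf z\ge0$ on $O_l\cup I_j$, and Group 1 forces $l\in J$. Let $n_0$ be the number of indices with $s_l=0$, and $n_2$ the number with $s_l\ge2$. Then
$$\lambda-1\ \ge\ \sum_l s_l\ \ge\ (\lambda-n_0-n_2)+2n_2 ,$$
and so
$$n_2<n_0\le|J|.\tag{3}$$

Suppose $l\in J$ has a neighbor $j$ in $X$ with $s_j\le1$. Group 2 and (2) give $\langle g_{j,i},\mathbf z\rangle=0$ for $i=0,1,2$. Lemmas 1 and 2, applied on $O_j$ with $k=1$, give $j\in J$.

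Thus every neighbor of $J$ outside $J$ has $s_j\ge2$. By (3) there are fewer than $|J|$ such neighbors, so (F3) forces $|J|>\lambda/4$. Finally, Group 3 and (2) give $\Gamma_l\mathbf z=0$ for every $l\in J$. Condition $(*)$ yields $\mathbf z=0$. □

*Proof of Theorem 3.* We first choose the matrices $\Gamma_l$.

For part (1), number the arcs by $t_e\in\{1,\dots,n\}$. Let $\Gamma_l$ have the rows $(t_e^{\,j})_e$ for $8(l-1)\le j<8l$. More than $\lambda/4$ of these matrices supply more than $2\lambda$ distinct exponents, so Lemma 2 gives $(*)$.

For part (2), let $\Gamma_l$ consist of the all-ones row and $q=\lceil C\log(en/k)\rceil$ rows of independent signs. For a large absolute constant $C$, the conclusion of (F4) holds simultaneously for all $J$ with $|J|>\lambda/4$, except with probability at most
$$2^{\lambda+1}e^{-c_0\lambda q/4}\le1/4.$$
A vector orthogonal to the all-ones row, with negative set $S$, satisfies $\|\mathbf z_S\|_1=\|\mathbf z_{E\setminus S}\|_1$. Hence $(*)$ holds.

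Next find $T$ by (F2). We have $|T|\le\max\{1,2a\}$. Indeed, the nonsingleton classes of an optimal partition contain at most $2a$ vertices, and contracting all of them together preserves $(k+1)$-arc-connectivity.

Apply Lemma 3 to $G$ with $T$ contracted. For each resulting row $f$, the vector $\partial f$, computed in $G$, is supported on $T$. Fix $r\in T$. For each $v\in T\setminus\{r\}$, let $h_v$ be the count vector of a directed path from $r$ to $v$. Then
$$\tilde f=f-\sum_{v\in T\setminus\{r\}}\partial f(v)\,h_v$$
is an integer circulation of $G$, and $\|\tilde f\|_\infty\le(2n+1)\|f\|_\infty$.

Let $c$ be a positive integer circulation with $\|c\|_1\le n^2$. Use the paths $h_v$, the closed walk $c$, and the closed walks $\tilde f+(\|\tilde f\|_\infty+1)c$. Their span contains every row $f$, so they are $k$-certifying. There are $|T|$ more walks than rows. The entries of the rows $f$ are $n^{O(k)}$ in part (1) and $O(n^3)$ in part (2), which gives the stated lengths. □

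### C. The Recovery Algorithm

For any $k$-certifying family, recovery is a single linear feasibility problem.

**Step 1.** Find any $\hat{\mathbf x}\ge0$ with $M\hat{\mathbf x}=\mathbf y$.

**Step 2.** If $\hat{\mathbf x}$ has at most $k$ nonzero entries, output it. Otherwise report that more than $k$ roads are congested.

Both answers are correct for every true vector $\mathbf x\ge0$. If $\hat{\mathbf x}$ is $k$-sparse, it is the only feasible point, so it equals $\mathbf x$. If $\mathbf x$ is $k$-sparse, Step 1 can return nothing else.

## V. EXAMPLES

### A. Networks of Low Degree

Let $N\ge2$, and suppose that $N_k$ vertices have in-degree or out-degree at most $k$. None of them can be a singleton class of an admissible partition. A class of size $b\ge2$ contributes $b-1\ge b/2$ to $N-|\mathcal P|$. Therefore
$$m_k(G)\ge a_k(G)\ge N_k/2.\tag{4}$$

Consider the $L\times L$ grid of two-way streets, with $L\ge4$. Theorem 1 gives the following values.

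| Congested arcs | Optimal number of cars |
|---|---|
| $k=1$ | $3$ |
| $k=2$ | $5$ or $6$ |
| $k=3$ | between $2L-2$ and $4L-5$ |
| $4\le k\le(L^2-3)/2$ | between $L^2/2$ and $L^2-1$ |

The grid is 2-arc-connected. Contracting its four corners makes it 3-arc-connected, and contracting its boundary makes it 4-arc-connected. These facts and $a_k\le N-1$ give the upper bounds. The last two lower bounds come from (4).

The endpoint obstruction also affects the binary model. The condition used in [1] asks that every set of at most $K+1$ arcs be met by some walk in exactly one arc. In the binary de Bruijn digraph, take the four arcs at a vertex without a loop. Only a walk that starts or ends at that vertex can meet exactly one of them. So $K=3$ requires at least $N/2-1$ walks, although the mixing time is logarithmic. Theorem 2 of [1] therefore does not hold as stated, and we have not used it.

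### B. A One-Way Ring

For a directed cycle on $N\ge2k+1$ vertices, put $q=\lfloor N/(k+1)\rfloor$. A proper class has at most as many outgoing arcs as vertices, so an admissible partition has at most $q$ classes. Conversely, number the vertices $0,\dots,N-1$ around the cycle and group them by residue modulo $q$. The contraction contains $k+1$ arc-disjoint directed $q$-cycles. Hence $a_k=N-q$, and
$$m_k=N-\Big\lfloor\frac N{k+1}\Big\rfloor$$
whenever the right side is at least $2k+2$. The same quantity is the lower bound for rings in the binary model of [4].

## VI. RELATED WORK

Random-walk measurements on undirected graphs were analyzed by Cheraghchi *et al.* [3] for group testing, and by Xu, Mallada and Tang [2] for compressive sensing. Spang and Wootters [17] obtained near-optimal connected-subgraph tests for expanders. The strongly connected setting and the non-congested reference delays are taken from [1].

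Wang *et al.* [4] study designed measurements. Our lower bound extends their argument for lines and rings, which also joins the endpoints of each measurement. Completing a measurement through a tree is a form of their hub method. Harvey *et al.* [16] use disjoint spanning trees to ensure that one tree avoids all faults. The inability of round trips to determine all one-way delays is discussed by Gurewitz and Sidi [18].

Without graph constraints, the optimality of $2k+1$ nonnegative measurements comes from the neighborliness of cyclic polytopes [5], [6]. The kernel criterion of Lemma 1 appears in [7]. Theorem 2 says that a system of this kind fits inside the cycle space of every $(k+1)$-arc-connected digraph.

Other representations of connectivity include the convex embeddings of Linial, Lovász and Wigderson [19], their directed version by Cheriyan and Reif [20], and the network coding vectors of Cheung, Lau and Leung [21]. They express connectivity through convex hulls or ranks, and do not supply the positive conserved moments needed here. Proving a rank condition at a degenerate placement and then perturbing is a technique familiar from rigidity theory [22].

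## VII. CONCLUSION AND FUTURE WORK

For exact travel times and designed routes, the number of cars needed to certify $k$ congested roads is determined to within one by $k$ and $a_k(G)$, provided $n\ge2k+1$. On a $(k+1)$-arc-connected network, the path constraints cost no additional measurements.

Three questions remain. When $1\le a_k(G)\le2k+1$, we do not know whether the $(2k+2)$nd car is ever necessary. We do not know whether the optimum in Theorem 1 can be attained in polynomial time. Finally, we have proved no guarantee under measurement noise, and it would be useful to know how many additional cars such a guarantee requires.

## VIII. APPENDIX

### A. Proof of Proposition 1

Normalize $p_r=0$. Rigidity then says that the linear map
$$(p_v)_{v\ne r}\longmapsto\big((p_v-p_u)(t_e),\ (p_v-p_u)'(t_e)\big)_{e=uv}$$
is injective. This map depends continuously on $t$, so injectivity is an open condition.

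A linear functional on the target of $\Phi_D$ is a family of coefficient vectors, which we identify with polynomials $(p_v)_{v\ne r}$ of degree at most $2k$. Its value on $\Phi_D(w,t)$ is
$$\sum_{e=uv}w_e\,(p_v-p_u)(t_e).$$
The partial derivatives with respect to $w_e$ and $t_e$ are $(p_v-p_u)(t_e)$ and $w_e(p_v-p_u)'(t_e)$. If the functional annihilates the image of $d\Phi_D$, all of these vanish. Since $w>0$, rigidity makes the functional zero. Hence $d\Phi_D$ is surjective. □

### B. Proof of Proposition 2

The $2k+2$ vectors $\gamma(\tau_i),\gamma'(\tau_i)$ lie in $\mathbb R^{2k+1}$, so they satisfy a nontrivial linear relation.

Omit any one vector $\gamma'(\tau_i)$. A vector orthogonal to the remaining ones is the coefficient vector of a polynomial of degree at most $2k$. This polynomial has $k$ double zeros and one further zero, so it is zero. The remaining $2k+1$ vectors are therefore independent, and the relation must have $\beta_i\ne0$. □

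### C. Proof of Proposition 3

We use Kronecker's theorem [23]: if the coordinates of $\omega\in\mathbb R^s$ are linearly independent over $\mathbb Q$, then for every $\rho_0$ the set $\{\rho\omega:\rho>\rho_0\}$ is dense modulo $\mathbb Z^s$.

Put $a'=N-|\mathcal P|$ and $m=\max\{d+1,a'\}$. Let $\mathcal Z$ be the space of circulations of $G$. Choose $a'$ pairs of vertices that form a spanning tree on each class of $\mathcal P$. For each pair, take a directed path in $G$ from one vertex to the other. Let $H$ be the $m\times n$ matrix of these paths, padded with zero rows.

A vector $f$ is a circulation of $G/\mathcal P$ exactly when $\partial f$ sums to zero on every class. The vectors $\partial H_i$ span all vertex functions with this property. Hence
$$A=BH+C,$$
where $B$ is a real $d\times m$ matrix and the rows of $C$ lie in $\mathcal Z$.

*Choosing $B$.* By Lemma 1, small changes of $B$ keep $BH+C$ $k$-certifying. First perturb $B$ to have rank $d$. Since $m>d$, it has a nonzero kernel vector. Choose $\theta$ very near that vector, with coordinates linearly independent over $\mathbb Q$, and replace $B$ by
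$$B-B\theta\theta^{T}/\|\theta\|_2^2.$$
This is another small change. Now $B$ has rank $d$, and $B\theta=0$.

For each $i$ with $\theta_i<0$, negate $\theta_i$, column $i$ of $B$, and row $i$ of $H$. This leaves $BH$ and $B\theta$ unchanged and makes $\theta>0$. Each row $H_i$ is still an integer vector with $\partial H_i=\mathbf 1_v-\mathbf 1_u$ for some $u,v$, possibly equal.

Since $B$ has a right inverse, $C=BY$ for some $Y$ with rows in $\mathcal Z$. Thus $B(H+Y)$ is $k$-certifying.

*Rounding.* Fix a basis $z_1,\dots,z_b$ of $\mathcal Z$ consisting of integer vectors. The positive circulations form a nonempty open subset of $\mathcal Z$. Choose one, $c=\sum_jc_jz_j$, for which the $mb$ products $\theta_ic_j$ are linearly independent over $\mathbb Q$. This is possible because the $\theta_i$ are independent: each nontrivial rational relation confines $c$ to a proper hyperplane, and there are only countably many relations.

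Fix $\varepsilon>0$. By Kronecker's theorem, there are arbitrarily large $\rho$ for which every row of $Y+\rho\,\theta c^T$ has all its coordinates in this basis within $\varepsilon$ of integers. Rounding these coordinates gives an integer matrix
$$Y'=Y+\rho\,\theta c^T+R$$
with rows in $\mathcal Z$. Here $\|R\|=O(\varepsilon)$, uniformly in $\rho$.

Set $M=H+Y'$. For large $\rho$ all entries of $M$ are positive, and $\partial M_i=\partial H_i$. By Euler's theorem, every row of $M$ is a walk. Finally, $B\theta=0$ gives
$$BM=B(H+Y)+BR.$$
For small $\varepsilon$ this matrix is $k$-certifying by Lemma 1(1). So is $M$, by Lemma 1(2). □
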